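# Single-commodity Robust Network Design on Hypercubes: A Short Proof with One Cycle and Its Chords

Claude

*Autonomous unpublished manuscript*

We consider single-commodity Robust Network Design (RND) on the $d$-dimensional hypercube with unit costs, where each pair of diagonally opposite nodes exchanges $r$ units of flow in a scenario of its own. Álvarez-Miranda, Cacchiani, Lodi, Parriani and Schmidt proved that, for integers $d\ge 3$ and $r\ge 2$, the integer and fractional optima both equal $r\cdot 2^{d-1}$. We give a shorter proof. The lower bound is a degree count. For the upper bound, we install $\lfloor r/2\rfloor$ units of capacity on a Hamiltonian cycle and $r \bmod 2$ units on a perfect matching of its chords. Feasibility follows from one observation: a cut that avoids the matching meets the cycle at least four times. The only external result used is the max-flow min-cut theorem.

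## 1 Introduction

Robust network design asks for a cheapest network that can serve each of several traffic patterns. In the single-commodity version, the input consists of a simple undirected graph $G=(V,E)$, edge costs, and integer *balance* vectors $b^1,\dots,b^K$ on $V$, called *scenarios*. The *terminals* of a scenario are its nodes of nonzero balance. All edge costs in this paper are 1, so RND is the problem

$$\min \sum_{e\in E}u_e \tag{1}$$

$$\sum_{w:\{v,w\}\in E}\bigl(f^q_{vw}-f^q_{wv}\bigr)=b^q_v\qquad \forall v\in V,\ q=1,\dots,K \tag{2}$$

$$f^q_{vw}+f^q_{wv}\le u_e\qquad \forall e=\{v,w\}\in E,\ q=1,\dots,K \tag{3}$$

in nonnegative integer capacities $u$ and flows $f^q$. Dropping integrality gives the *fractional* solutions. The *integrality gap* is the integer optimum divided by the fractional optimum.

Álvarez-Miranda et al. [2, Theorem 8] determined both optima for the hypercube instances $\mathscr H_d^r$, defined in Section 3.2, whenever $d\ge3$ and $r\ge2$. Their proof uses five lemmas:

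- Lemmas 4–6 give the integer solution. They treat $r=2$, then treat $r=3$ by reducing each scenario to two three-terminal routing problems, and then add up solutions according to $r=2m+3n$.
- Lemma 7 gives the fractional optimum through a cut-set linear program, its dual and complementary slackness.
- Lemma 9, needed for Lemma 7, classifies the minimum cuts of the hypercube. It relies on Menger's theorem and on disjoint paths constructed by Saad and Schultz [10].

**Contribution of the paper.** We prove the same theorem with one capacity formula and one cut check, both valid for all $r\ge2$. This replaces the separate routings for $r=2$ and $r=3$ and their superposition. The resulting solution meets a degree bound that holds for fractional solutions too, so it is optimal for both problems. Hence no second linear program, no separate fractional solution and no knowledge of the minimum cuts of the hypercube are needed. The degree bound also shortens the proof of the other theorem of [2], a reduction from the Hamiltonian cycle problem.

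**Organization of the paper.** Section 2 describes earlier work and the origin of the ideas used. Section 3 contains the proofs, and Section 4 closes with remarks on their scope.

## 2 Related Literature

RND was introduced by Buchheim, Liers and Sanità [3] and studied further in [4, 11]. The hypercube instances come from [1], where their integrality gap for $r=1$ is shown to tend to 2 as $d\to\infty$. For $r\ge2$, the only earlier proof we know is the one in [2].

Our construction owes its underlying graph to that proof. The union of our cycle and matching is the prism used for $r=3$ in [2, Lemma 5], and our capacity vector is among those that the superposition in [2] can produce. The difference lies in the verification: viewing the prism as a single cycle with chords settles all $r\ge 2$ at once.

The degree bound is classical in network synthesis; see Gomory and Hu [8]. It is also implicit in the dual solution of [2]. Harary [9] and Fulkerson and Shapley [6] constructed networks that attain it, up to rounding, for uniform requirements $r\ge2$ when any two nodes may be joined. For odd $r$ and an even number of nodes, Harary adds the diameters of a cycle. These chords are unavailable here: the hypercube is bipartite, and half of a Hamiltonian cycle has even length.

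The link between crossing chords and connectivity is known as well. Gálvez, Sanhueza-Matamala and Soto [7, Lemma 9] show that chords covering all nodes of a cycle make it 3-connected exactly when their crossing graph is connected. Our cut check uses this idea in a very simple case, which we prove directly.

## 3 Complexity

For $\emptyset\ne S\subsetneq V$, the *cut* $\delta(S)$ is the set of edges between its two *sides* $S$ and $V\setminus S$. Its capacity is $u(\delta(S))=\sum_{e\in\delta(S)}u_e$. We use the following standard result.

**Max-flow min-cut theorem** [5]. *Let an undirected graph have nonnegative integer capacities $u$, let $s\neq t$ be nodes, and let $r$ be a positive integer. If every cut separating $s$ from $t$ has capacity at least $r$, then there is an integer flow of value $r$ from $s$ to $t$ that satisfies (3).*

Both theorems below rest on the same lower bound.

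**Lemma 1.** *Let $r>0$, and suppose that every node has balance $r$ or $-r$ in some scenario. Then every fractional solution costs at least $r|V|/2$. Equality forces $u(\delta(\{v\}))=r$ for all $v\in V$.*

*Proof.* In a scenario where $v$ has balance $\pm r$, at least $r$ units of flow leave or enter $v$, so $u(\delta(\{v\}))\ge r$. Summing over all $v$ counts each edge twice. □

### 3.1 All nonzero balances equal to 2 or −2

This subsection is not needed for the hypercube theorem. Given $G$ and a node $s$, let $I_R$ be the unit-cost instance that has, for each $v\ne s$, a scenario sending two units from $s$ to $v$. The following reduction is [2, Theorem 1], where it is credited to Sanità.

**Theorem 2.** *For $|V|\ge3$, the instance $I_R$ has an integer solution of cost $|V|$ exactly when $G$ is Hamiltonian.*

*Proof.* Given a Hamiltonian cycle, install capacity 1 on it and send one unit each way around. Conversely, given an integer solution of cost $|V|$, form the multigraph on $V$ with $u_e$ copies of each edge $e$. It is 2-regular by Lemma 1, and it is connected because $s$ can send flow to every other node. It is therefore a single cycle through all nodes. Since $|V|\ge3$, this cycle has no parallel edges and is a cycle of $G$. □

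### 3.2 Hypercubes

**Definition 3.** *The hypercube $\mathscr H_d$ has node set $\{0,1\}^d$. Two nodes are adjacent if they differ in exactly one coordinate, and diagonally opposite if they differ in all coordinates. The instance $\mathscr H_d^r$ has unit costs and one scenario for each diagonally opposite pair. In this scenario, the member of the pair with last coordinate 0 has balance $r$, its partner has balance $-r$, and all other balances are 0.*

The graph $\mathscr H_d$ consists of two copies of $\mathscr H_{d-1}$ with corresponding nodes joined. Let $d\ge3$ and $n=2^{d-1}$. If $x_1,\dots,x_n$ is a Hamiltonian cycle of the first copy and $y_i$ is the node corresponding to $x_i$ in the second, then

$$C:\quad x_1,\,x_2,\,\dots,\,x_n,\,y_n,\,\dots,\,y_2,\,y_1$$

is a Hamiltonian cycle of $\mathscr H_d$. Since $\mathscr H_2$ is a 4-cycle, these cycles exist by induction.

Let $M$ consist of the two *end chords* $x_1x_n$ and $y_1y_n$ and the *rungs* $x_iy_i$ for $1<i<n$. This is a perfect matching of $\mathscr H_d$ that shares no edge with $C$.

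**Lemma 4.** *Let $d\ge3$ and $r=2k+\varepsilon$, with an integer $k\ge1$ and $\varepsilon\in\{0,1\}$. Install capacity $k$ on the edges of $C$, capacity $\varepsilon$ on those of $M$, and 0 elsewhere. Then every cut has capacity at least $r$.*

*Proof.* Every cut contains at least two edges of the Hamiltonian cycle $C$. If it also contains an edge of $M$, its capacity is at least $2k+\varepsilon=r$.

Otherwise, each edge of $M$ lies within one side. Some rung $x_iy_i$ and some end chord lie on different sides, since otherwise all of $M$, and hence all nodes, would lie on one side. Their four endpoints occur along $C$ in the order

$$x_1,\ x_i,\ x_n,\ y_i\qquad\text{or}\qquad x_i,\ y_n,\ y_i,\ y_1,$$

so they alternate between the sides. Thus the cut contains at least four edges of $C$, and its capacity is at least $4k\ge r$. □

The main theorem of [2] follows.

**Theorem 5.** *For all integers $d\ge3$ and $r\ge2$, the integer and fractional optima of $\mathscr H_d^r$ both equal $r\cdot2^{d-1}$. The integrality gap is therefore 1.*

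*Proof.* By the max-flow min-cut theorem, the integer capacities of Lemma 4 admit an integer flow for every scenario. They cost $2nk+n\varepsilon=r\cdot 2^{d-1}$. Each of the $2^d$ nodes belongs to a diagonally opposite pair, so by Lemma 1 no solution, fractional or integer, costs less. □

## 4 Conclusions and Future Research

The hypercube theorem of [2] reduces to a degree count and the fact that every rung crosses both end chords. The role of each hypothesis is visible in the proof: $d\ge3$ provides the cycle $x_1,\dots,x_n$ and at least one rung, while $r\ge2$ gives $4\lfloor r/2\rfloor\ge r$.

The position of the terminals plays no role. The same proof gives the optimum $r|V|/2$, for every integer $r\geq 2$, on any unit-cost graph spanned by two disjoint cycles $x_1,\dots,x_n$ and $y_1,\dots,y_n$ with $n\ge3$ and the edges $x_1y_1,\dots,x_ny_n$. It suffices that each scenario sends $r$ units from one node to another and that every node is a terminal at least once. It would be interesting to know which other graphs attain the degree bound for all $r\ge2$. By Theorem 2, any such graph on at least three nodes must be Hamiltonian if the bound is to be attained for all these scenario lists.

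## References

[1] E. Álvarez-Miranda, V. Cacchiani, T. Dorneth, M. Jünger, F. Liers, A. Lodi, T. Parriani, and D. R. Schmidt. Models and algorithms for robust network design with several traffic scenarios. In *ISCO 2012*, volume 7422 of *Lecture Notes in Computer Science*, pages 261–272. Springer, 2012.

[2] E. Álvarez-Miranda, V. Cacchiani, A. Lodi, T. Parriani, and D. R. Schmidt. Single-commodity robust network design problem: Complexity, instances and heuristic solutions. *European Journal of Operational Research*, 238(3):711–723, 2014. Statement numbers refer to the technical report, Universität zu Köln, March 2014.

[3] C. Buchheim, F. Liers, and L. Sanità. An exact algorithm for robust network design. In *INOC 2011*, volume 6701 of *Lecture Notes in Computer Science*, pages 7–17. Springer, 2011.

[4] V. Cacchiani, M. Jünger, F. Liers, A. Lodi, and D. R. Schmidt. Single-commodity robust network design with finite and Hose demand sets. *Mathematical Programming*, 157(1):297–342, 2016.

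[5] L. R. Ford Jr. and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[6] D. R. Fulkerson and L. S. Shapley. Minimal $k$-arc connected graphs. *Networks*, 1(1):91–98, 1971.

[7] W. Gálvez, F. Sanhueza-Matamala, and J. A. Soto. Approximation algorithms for vertex-connectivity augmentation on the cycle. arXiv:2111.02234, 2021. Extended abstract in *WAOA 2021*.

[8] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of the Society for Industrial and Applied Mathematics*, 9:551–570, 1961.

[9] F. Harary. The maximum connectivity of a graph. *Proceedings of the National Academy of Sciences*, 48:1142–1146, 1962.

[10] Y. Saad and M. H. Schultz. Topological properties of hypercubes. Technical Report YALEU/DCS/TR389, Yale University, 1985.

[11] D. R. Schmidt. *Robust Design of Single-Commodity Networks*. Ph.D. thesis, Universität zu Köln, 2014.
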